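# Unfounded Sets for Normal Hybrid MKNF Knowledge Bases over OWL 2 EL Capture Witness Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for hybrid MKNF knowledge bases prune their search with unfounded sets. Killen and You showed that recognizing unfounded atoms is coNP-hard even for normal rules and ontologies with polynomial-time entailment, because rule heads can be jointly inconsistent with the ontology. One would like to know for which ontologies the exact computation is nevertheless tractable. We determine all the complexities that occur when such an ontology is fixed and the input consists of a partial partition and ground normal rules without equality. Up to polynomial-time Turing equivalence, they are exactly those of completing a partly specified NP witness, and each already occurs for an OWL 2 EL ontology. Hence, unless P = NP, there is no P/coNP dichotomy for OWL 2 EL, and its tractable ontologies are not recursively enumerable. For one OWL 2 EL ontology, computing greatest unfounded sets is equivalent to factoring integers. Our ontologies use a single nominal. It can be traded for inverse roles, or dropped if the partition assigns no atom false.

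## 1 Introduction

Hybrid MKNF knowledge bases join an open-world ontology to closed-world rules. Motik and Rosati [18] introduced them on top of Lifschitz's logic of minimal knowledge and negation as failure [14]. A solver for these knowledge bases has to recognize atoms that can no longer be derived under its current partial assignment. Ji, Liu and You [10] defined unfounded sets for this purpose in the case of normal rules, and Killen and You [11] extended the definition to disjunctive rules.

The greatest unfounded set of a normal logic program is computable in polynomial time. Killen and You found that an ontology makes the problem coNP-hard, even if the rules are normal and entailment is polynomial. A set of rule heads counts as a reason for an atom only if it is consistent with the ontology, and finding such a set requires search. They gave a sufficient condition under which a polynomial operator is exact, and left the treatment of inconsistencies open.

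In an application the ontology typically stays fixed while the ground rules and the assignment change. This suggests asking which ontologies admit exact polynomial-time computation of unfounded sets. Experience with query answering makes a clean answer plausible. There, every $\mathcal{ALCI}$ ontology is either tractable or coNP-hard [17], and atomic queries over $\mathcal{EL}$ have a complete, decidable classification [15].

We show that the answer for unfounded sets is of a different kind. The *completion problem* of a polynomial-time relation $R$ asks, given $x$ and some of the bits of $y$, whether the remaining bits can be chosen so that $(x,y)\in R$. Our main results concern normal rules without equality, and equivalence means polynomial-time Turing equivalence.

First, for every ontology with polynomial-time consistency and entailment checking, recognizing unfounded atoms is equivalent to a completion problem. This is the easy direction. Second, every completion problem is equivalent to recognizing unfounded atoms over some fixed ontology in $\mathcal{ELO}_\bot$, a fragment of OWL 2 EL. The same holds for $\mathcal{ELI}_\bot$, and for plain $\mathcal{EL}_\bot$ on partitions with no false atoms. If $\mathrm P\ne\mathrm{NP}$, it follows that these settings have ontologies of intermediate complexity and that tractability is undecidable.

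The difficulty is the upper bound in the second result. An ontology that can run the verifier of $R$ must not become harder than $R$ on *any* input. Yet the rules may mention all of its predicates, wire its individuals arbitrarily, and fix or forbid any of their choices. The ontology has no functional roles or closed predicates with which to check the wiring. We use inconsistency for this check, but it works only on individuals at which the rules leave a real choice. We therefore store each witness bit in a full copy of the shape of the computation. If even one bit is really open, its copy can be checked, and that copy in turn constrains the whole computation.

Section 2 fixes notation. Section 3 relates unfounded sets to completion problems and states the main theorem. Section 4 constructs the ontologies and proves the lower bound, and Section 5 proves the upper bound. Section 6 draws consequences for solvers. Sections 7 and 8 discuss related work and open questions.

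## 2 Preliminaries

An *atom* is a ground, function-free first-order atom whose predicate is not equality. An *ontology* $\mathcal O$ is a finite set of description logic axioms, identified with its first-order translation. It is *polynomial* if, for a finite set $S$ of atoms and an atom $a$, both the consistency of $\mathcal O\cup S$ and the entailment $\mathcal O\cup S\models a$ are decidable in polynomial time.

Concepts of $\mathcal{EL}_\bot$ are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists r.C$. Axioms are inclusions $C\sqsubseteq D$. The logic $\mathcal{ELO}_\bot$ adds nominals $\{o\}$ and is contained in OWL 2 EL. The logic $\mathcal{ELI}_\bot$ adds inverse roles instead. Every fixed ontology in these logics is polynomial [2, 8].

A *normal hybrid MKNF knowledge base* $(\mathcal O,\mathcal P)$ has a finite set $\mathcal P$ of rules

$$\mathbf K a\leftarrow \mathbf K a_1,\dots,\mathbf K a_m,\ \mathbf{not}\,a_{m+1},\dots,\mathbf{not}\,a_n .$$

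We identify $\mathbf Ka$ with $a$. For such a rule $\rho$ we write $\mathit{head}(\rho)=a$, $\mathit{body}^+(\rho)=\{a_1,\dots,a_m\}$ and $\mathit{body}^-(\rho)=\{a_{m+1},\dots,a_n\}$. The set of atoms occurring in $\mathcal P$ is $\mathsf{KA}$. A *partition* is a pair $(T,F)$ of disjoint subsets of $\mathsf{KA}$, the atoms currently assigned true and false. A set $S$ of atoms is *compatible* with $(T,F)$ if $\mathcal O\cup T\cup S$ is consistent and entails no atom of $F$.

**Definition 2.1** ([10, 11]). A set $X\subseteq\mathsf{KA}$ is *unfounded* w.r.t. $(T,F)$ if the following holds for all $a\in X$ and $Q\subseteq\mathcal P$. Whenever $\mathit{head}(Q)$ is compatible with $(T,F)$ and $\mathcal O\cup T\cup\mathit{head}(Q)\models a$, some $\rho\in Q$ satisfies

1. $\mathit{body}^+(\rho)\cap(F\cup X)\ne\emptyset$, or
2. $\mathit{body}^-(\rho)\cap T\neq\emptyset$, or
3. $\mathit{head}(\rho)\in T$.

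The entailment condition is printed without $T$ in the definition in [11]. We include $T$, as do [10] and the proofs in [11]. Condition 3 is absent from [10] and makes no difference for normal rules.

There is a greatest unfounded set $U(T,F)$. We write $\mathrm{Unf}(\mathcal O)$ for the problem of deciding, given $\mathcal P$, $(T,F)$ and $a\in\mathsf{KA}$, whether $a\in U(T,F)$. The symbol $\equiv$ denotes equivalence under polynomial-time Turing reductions. In this sense $\mathrm{Unf}(\mathcal O)$ is equivalent to computing $U(T,F)$.

## 3 Unfounded Sets and Witness Completion

We first remove the rules from the problem.

**Definition 3.1.** An instance of $\mathrm{Sup}(\mathcal O)$ consists of finite sets of atoms $T,F,H$ and an atom $a$. It asks for the existence of a *support*: a set $S\subseteq H$, compatible with $(T,F)$, such that $\mathcal O\cup T\cup S\models a$.

**Lemma 3.1.** *For every polynomial ontology $\mathcal O$, we have $\mathrm{Unf}(\mathcal O)\equiv\mathrm{Sup}(\mathcal O)$ and $\mathrm{Unf}(\mathcal O)\in\mathrm{coNP}$. Both reductions leave $T$ and $F$ unchanged.*

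*Proof.* For $Y\subseteq\mathsf{KA}$, let $H(Y)$ consist of the heads of the rules $\rho$ with $\mathit{body}^+(\rho)\subseteq Y\setminus F$, $\mathit{body}^-(\rho)\cap T=\emptyset$ and $\mathit{head}(\rho)\notin T$. Let $\Phi(Y)$ be the set of $a\in\mathsf{KA}$ for which $(T,F,H(Y),a)$ has a support. By Definition 2.1, $\mathsf{KA}\setminus Y$ is unfounded exactly when $\Phi(Y)\subseteq Y$. Since $\Phi$ is monotone, $U(T,F)$ is the complement of its least fixed point. That fixed point can be computed with polynomially many calls to $\mathrm{Sup}(\mathcal O)$, and membership in it is certified by a sequence of supports.

Conversely, take an instance $(T,F,H,a)$. If $T\cap F\ne\emptyset$, there is no support. Otherwise use the rules

$$c\leftarrow\mathbf{not}\,c',\quad c'\leftarrow\mathbf{not}\,c\quad(c\in H),\qquad\qquad c\leftarrow c\quad(c\in T\cup F\cup\{a\}),$$

where the atoms $c'$ have fresh predicates. As long as $a\notin Y$, the set $H(Y)$ consists of $H\setminus T$ and some fresh atoms. Thus $a$ enters the least fixed point exactly when the instance has a support. ∎

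The next example shows how the absence of a support can reveal the shape of the data.

**Example 1.** Let $\mathcal O$ consist of $A_0\sqcap A_1\sqsubseteq\bot$ and $\exists l.\exists r.A_0\sqcap\exists r.\exists l.A_1\sqsubseteq G$. Let

$$T=\{l(v,v_1),\ r(v_1,u),\ r(v,v_2),\ l(v_2,u')\},\qquad F=\emptyset,$$

and let $H$ offer both $A_0$ and $A_1$ at $u$ and at $u'$. Then $G(v)$ lacks a support exactly when $u$ and $u'$ are the same individual, that is, when the square closes. If $H$ offers only $A_0$, then $G(v)$ has no support whether or not the square closes. So the check works only where the rules leave a choice.

**Definition 3.2.** A *pattern* is a word in which some positions, the *holes*, carry the symbol $?$. A *completion* replaces each hole by $0$ or $1$. For a polynomial-time relation $R\subseteq\{0,1\}^*\times\{0,1\}^*$, the problem $\mathrm{Comp}(R)$ asks, given $x$ and $z\in\{0,1,?\}^*$, whether $(x,y)\in R$ for some completion $y$ of $z$.

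**Theorem 3.1.**

1. *For every polynomial ontology $\mathcal O$ there is a polynomial-time relation $R$ with $\mathrm{Unf}(\mathcal O)\equiv\mathrm{Comp}(R)$.*
2. *For every polynomial-time relation $R$ there is an $\mathcal{ELO}_\bot$ ontology $\mathcal O$ with $\mathrm{Unf}(\mathcal O)\equiv\mathrm{Comp}(R)$.*
3. *Part 2 also holds for $\mathcal{ELI}_\bot$. It holds for $\mathcal{EL}_\bot$ if $\mathrm{Unf}(\mathcal O)$ is restricted to $F=\emptyset$.*

*In parts 2 and 3, the ontology is computable from a machine for $R$ and a polynomial time bound. The reduction from $\mathrm{Comp}(R)$ uses only the partition $(\emptyset,\emptyset)$.*

*Proof of part 1.* Let $(x,y)\in R$ if $x$ encodes an instance $(T,F,H,a)$ and $y$ is the characteristic vector of a support $S\subseteq H$. Then $\mathrm{Sup}(\mathcal O)$ is the case of $\mathrm{Comp}(R)$ in which all positions are holes. Conversely, a pattern of length $|H|$ selects a set $H_1$ by its ones and a set $H_?$ by its holes. It has a successful completion exactly when $(T\cup H_1,F,H_?,a)$ has a support. Now apply Lemma 3.1. ∎

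Parts 2 and 3 are proved at the end of Section 5. We prepare by giving all verifiers the same shape.

A *trellis automaton* [4] $\mathbb A$ over an alphabet $\Sigma$ has a finite set $\Gamma\supseteq\Sigma$, a map $\delta:\Gamma^2\to\Gamma$ and a set of accepting elements of $\Gamma$. It evaluates nonempty words by $\mathrm{val}(\sigma)=\sigma$ and

$$\mathrm{val}(\sigma_1\cdots\sigma_m)=\delta\big(\mathrm{val}(\sigma_1\cdots\sigma_{m-1}),\ \mathrm{val}(\sigma_2\cdots\sigma_m)\big).$$

It accepts a word if its value is accepting. Let $\mathrm{Pat}(\mathbb A)$ be the set of patterns over $\Sigma$ that have an accepted completion. The next lemma is the familiar simulation of Turing machines on padded inputs (cf. [9]).

**Lemma 3.2.** *From a polynomial-time machine for $R$ and its time bound, one can construct a trellis automaton $\mathbb A$ with $\{0,1\}\subseteq\Sigma$ and $\mathrm{Pat}(\mathbb A)\equiv\mathrm{Comp}(R)$.*

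*Proof.* Let $\Sigma=\{\square,\triangleright,\hat0,\hat1,0,1\}$. By standard clocking, we may take a one-tape machine that starts on the cell $\triangleright$ of $\cdots\square\triangleright\hat xy\,\square\cdots$ and halts on that cell after exactly $\tau(|xy|)$ steps. Here $\tau$ is polynomially bounded, and the halting state is accepting exactly when $(x,y)\in R$. The configuration then stays unchanged.

Let $\Delta\supseteq\Sigma$ be the set of cell contents, including head states, where the letter $\triangleright$ stands for the initial content of the start cell. Let $f:\Delta^3\to\Delta$ be the local update rule. On $\Delta\cup\Delta^2$ put

$$\delta(a,b)=(a,b),\qquad \delta\big((a,b),(b',c)\big)=f(a,b,c),$$

and define $\delta$ arbitrarily elsewhere. By induction, a word of length $2k+1$ evaluates to the content of its middle cell after $k$ steps.

Add a second component that stores the last letter of the word and the state reached on the word by a deterministic automaton for $\square^*\triangleright\{\hat0,\hat1\}^*\{0,1\}^*\square^*$. This component is determined by its values on the two subwords. Accept if that automaton accepts and the first component is a cell holding an accepting head. The accepted words are exactly

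$$\square^i\triangleright\hat xy\,\square^j\quad\text{with}\quad i=|xy|+j\ge\tau(|xy|)\ \text{ and }\ (x,y)\in R .$$

Apart from $(x,y)\in R$, these conditions are checkable in polynomial time and do not depend on how the holes of a pattern are filled. A pattern that meets them has the form $\square^i\triangleright\hat xz\,\square^j$, and it is in $\mathrm{Pat}(\mathbb A)$ exactly when $(x,z)\in\mathrm{Comp}(R)$. This gives both reductions. ∎

## 4 Encoding Witness Completion

Fix a trellis automaton $\mathbb A$ as in Lemma 3.2. We construct an ontology $\mathcal O_{\mathbb A}$ with $\mathrm{Sup}(\mathcal O_{\mathbb A})\equiv\mathrm{Pat}(\mathbb A)$.

The ontology has four *switch* concept names $A_0,A_1,B_0,B_1$, with the axioms

$$A_0\sqcap A_1\sqsubseteq\bot,\qquad B_0\sqcap B_1\sqsubseteq\bot. \tag{O0}$$

These are its only source of inconsistency. They give three mutually exclusive *states*,

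$$V_0=A_0\sqcap B_0,\qquad V_1=A_1\sqcap B_1,\qquad V_*=A_0\sqcap B_1 .$$

An input that offers both $V_0$ and $V_1$ at an individual cannot avoid offering $V_*$.

The other concept names are $\mathit{End}$, $\mathit{Root}$, $G$ and *labels* $\mathit{Lab}_\kappa$ for $\kappa\in\Sigma\cup\{?,\bullet\}$. There are seven *edge roles* $n,p,q,l,r,h,t$. We call individuals *nodes* and atoms over these roles *edges*. For a regular expression $\alpha$, we write $v\xrightarrow{\alpha}u$ if some path from $v$ to $u$ spells a word of $\alpha$.

**The intended inputs.** Let $\pi$ be a pattern of length $m$ with holes at $j_1<\dots<j_k$. For an interval $I=[i,j]$ with $i<j$, put $I'=[i,j-1]$ and $I''=[i+1,j]$. The nodes are the pairs $(I,d)$, where $I\subseteq[1,m]$ is a nonempty interval and $0\le d\le k$. Those with $d=0$ are *gates*. Those with a given $d\ge1$ form *layer* $d$. Put $a_d=([1,m],d)$. The set $H_\pi$ contains:

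- the label $\bullet$ at $(I,d)$ if $|I|>1$, and the label $\pi_i$ at $([i,i],d)$;
- $n$-edges $(I,d)\to(I,d+1)$ for $d<k$, the name $\mathit{End}$ at each $(I,k)$, and $\mathit{Root}$ at $a_0$;
- $p$-edges $(I,0)\to(I',0)$ and $q$-edges $(I,0)\to(I'',0)$;
- for $d\ge1$, $l$-edges $(I,d)\to(I',d)$, $r$-edges $(I,d)\to(I'',d)$ and $h$-edges $(I,d)\to a_d$;
- $t$-edges $([j_e,j_e],d)\to a_e$ for $1\le e\le k$ and all $d$;
- all four switch atoms at every node with $d\ge1$.

The gates evaluate $\mathbb A$. Every node of layer $e$ is meant to hold the bit chosen for hole $j_e$. Each gate heads an $n$-list that runs through the corresponding nodes of all layers.

**The axioms.** We use *hidden* concepts $\mathit{List}$, $L_0$, $L_1$ and $E_\gamma$ for $\gamma\in\Gamma$. A hidden concept $X$ abbreviates $\exists s_X.\top$ for a role name $s_X$ of its own. An input can *assert* $X$ at $v$ through an atom $s_X(v,u)$. Deriving $X$, however, entails no atom. We also abbreviate

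$$\mathit{Cell}_b=V_b\sqcap\exists h.V_b\sqcap L_b,\qquad \mathit{Win}=\exists s.\exists s.(\{o\}\sqcap G),$$

where $s$ is one more role name. Below, $b,b'$ range over $\{0,1\}$, $\sigma$ over $\Sigma$, and $\gamma,\gamma'$ over $\Gamma$.

$$\mathit{End}\sqsubseteq\mathit{List},\qquad \exists n.(V_b\sqcap\mathit{List})\sqsubseteq\mathit{List},\qquad E_\gamma\sqsubseteq\mathit{List} \tag{O1}$$

$$\begin{aligned}
V_b\sqcap\mathit{Lab}_\sigma&\sqsubseteq L_b\\
V_b\sqcap\mathit{Lab}_?\sqcap\exists t.(V_{b'}\sqcap\mathit{List})&\sqsubseteq L_b\\
V_b\sqcap\mathit{Lab}_\bullet\sqcap\exists l.\mathit{Cell}_b\sqcap\exists r.\mathit{Cell}_b&\sqsubseteq L_b
\end{aligned}\tag{O2}$$

$$\begin{aligned}
\mathit{List}\sqcap\mathit{Lab}_\sigma&\sqsubseteq E_\sigma\\
\mathit{List}\sqcap\mathit{Lab}_?\sqcap\exists t.\mathit{Cell}_b&\sqsubseteq E_b\\
\mathit{List}\sqcap\mathit{Lab}_\bullet\sqcap\exists p.E_\gamma\sqcap\exists q.E_{\gamma'}&\sqsubseteq E_{\delta(\gamma,\gamma')}
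\end{aligned}\tag{O3}$$

$$\mathit{Root}\sqcap E_\gamma\sqsubseteq\mathit{Win}\qquad(\gamma\text{ accepting}) \tag{O4}$$

The remaining axioms use the shorthand $\exists\alpha.C$ for a regular expression $\alpha$. To expand it, take a finite automaton for $\alpha$ and a new hidden concept $Z_i$ for each of its states. Add $C\sqsubseteq Z_i$ for each final state $i$, and $\exists e.Z_j\sqsubseteq Z_i$ for each transition $i\xrightarrow{e}j$. Then $\exists\alpha.C$ stands for the concept of the initial state. It is derived at $v$ whenever an $\alpha$-path leads from $v$ to a node in $C$. The only other way to derive it is along a path to an asserted $Z_i$.

We add $C\sqsubseteq\mathit{Win}$ for each of the following *tests* $C$.

- **(T1)** $\mathit{Lab}_\kappa\sqcap\exists n^*.\mathit{Lab}_{\kappa'}$, for $\kappa\neq\kappa'$.
- **(T2)** $\exists l.\mathit{Lab}_\kappa\sqcap\exists r.\mathit{Lab}_{\kappa'}$, where exactly one of $\kappa,\kappa'$ is $\bullet$.
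- **(T3)** $\exists\alpha.V_b\sqcap\exists\beta.V_{1-b}$, where $(\alpha,\beta)$ is one of the pairs
$$(l,l),\ (r,r),\ (lr,rl),\ (h,h),\ (h,lh),\ (h,rh),\ (t,th),\ (t,n^*t).$$
- **(T4)** $L_b\sqcap V_*$.
- **(T5)** $\mathit{List}\sqcap\exists n^+.V_*$.
- **(T6)** $\mathit{Root}\sqcap\mathit{List}\sqcap\exists(p|q)^*t.V_*$.
- **(T7)** $\exists p.\mathit{List}\sqcap\exists n^+l.V_*$ and $\exists q.\mathit{List}\sqcap\exists n^+r.V_*$.
- **(T8)** $\exists l^+t.\mathit{List}\sqcap\exists r^+t.V_*$.

This completes $\mathcal O_{\mathbb A}$. Given a set $S$ of atoms, we read all axioms except (O0) as rules over the nodes of $S$, treating hidden concepts as unary predicates that initially hold where they are asserted. A test or (O4) *fires* if its left side holds at some node. We say that $S$ *wins* if one of them fires.

**Lemma 4.1.** *The set $\mathcal O_{\mathbb A}\cup S$ is consistent exactly when the switch atoms of $S$ respect (O0). In that case it entails the atoms of $S$, the atom $G(o)$ if $S$ wins, and no other atom.*

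*Proof.* The rule reading is sound. Suppose that $S$ respects (O0), and let $a$ be an atom not listed in the statement. Choose elements $\omega,\omega'\neq o$ occurring in neither $S$ nor $a$. Extend $S$ by $s_X(v,\omega)$ for each hidden concept $X$ derived at $v$. Wherever $\mathit{Win}$ is derived at $v$, also add $s(v,\omega')$, $s(\omega',o)$ and $G(o)$. Neither $s$ nor $G$ occurs on a left side, and no left side holds at an element outside $S$. So the result is a model of $\mathcal O_{\mathbb A}\cup S$ in which $a$ is false. ∎

The search for a support therefore comes down to choosing states.

**Definition 4.1.** A *board* is a finite set $D$ of non-switch atoms together with a set $\Lambda(v)\subseteq\{0,1,*\}$ for each node $v$, such that $0,1\in\Lambda(v)$ implies $*\in\Lambda(v)$. A *valuation* is a partial map $\nu$ with $\nu(v)\in\Lambda(v)$. Let $D_\nu$ extend $D$ by the two atoms of $V_{\nu(v)}$ at each $v$ where $\nu$ is defined. A concept holds *under $\nu$* if it holds in the rule reading of $D_\nu$. The board is *winnable* if some $D_\nu$ wins.

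**Lemma 4.2.** *$\mathrm{Sup}(\mathcal O_{\mathbb A})$ reduces in polynomial time to deciding whether a board is winnable.*

*Proof.* Take an instance $(T,F,H,a)$. If $a\in F$ or $\emptyset$ is not compatible with $(T,F)$, answer no. Otherwise remove $F$ from $H$. If $a\ne G(o)$ or $a\in T\cup H$, then by Lemma 4.1 there is a support exactly when $a\in T$, or $a\in H$ and $\{a\}$ is compatible.

In the remaining case $a=G(o)\notin T\cup H\cup F$. A set $S\subseteq H$ is then a support exactly when $T\cup S$ respects (O0) and wins. Let $D$ consist of the non-switch atoms of $T\cup H$. Put $x\in\Lambda(v)$ if both atoms of $V_x$ at $v$ lie in $T\cup H$ and, together with $T$, respect (O0). If $0,1\in\Lambda(v)$, then all four switch atoms at $v$ lie in $H\setminus T$, so $*\in\Lambda(v)$.

If $D_\nu$ wins, then $D_\nu\setminus T$ is a support. Conversely, given a support $S$, let $\nu$ record the states that hold in $T\cup S$. The rule reading is monotone and uses switch names only through states, so $D_\nu$ wins. ∎

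**Proposition 4.1.** *A pattern $\pi$ is in $\mathrm{Pat}(\mathbb A)$ exactly when $(\emptyset,\emptyset,H_\pi,G(o))$ has a support.*

*Proof.* Consider the board of this instance. No hidden concept is asserted. Hence $\mathit{List}$ holds at $(I,d)$ exactly when the valuation gives a bit, that is, $0$ or $1$, to every $(I,d')$ with $d'>d$.

No test fires under any valuation. Labels are unique and constant along $n$-edges, and $|I'|=|I''|$, which excludes (T1) and (T2). For each pair in (T3), all matching paths from a given node end at the same node. Test (T4) is excluded because $L_b$ requires $V_b$. In (T5), (T6) and (T7), the node required to have state $*$ lies strictly further along the list required to hold, and so must have a bit. In (T8), the two paths from $([i,j],d)$ end at $a_e$ and $a_{e'}$, where $j_e=i<j=j_{e'}$. Thus $e<e'$, and the same argument applies.

Suppose that (O4) fires. Then $\mathit{List}$ holds at $a_0$, so $a_1,\dots,a_k$ have bits, and these define a completion $y$ of $\pi$. By induction on $|I|$, the concept $E_\gamma$ can hold at $(I,0)$ only for $\gamma=\mathrm{val}(y_I)$, where $y_I$ is the subword at $I$. Hence $y$ is accepted.

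Conversely, given an accepted completion $y$, give all of layer $e$ the bit $b=y_{j_e}$. Then $\mathit{List}$ holds everywhere, $\mathit{Cell}_b$ holds throughout that layer, and $E_{\mathrm{val}(y_I)}$ holds at each $(I,0)$. So (O4) fires at $a_0$. ∎

## 5 Computing Unfounded Sets with a Completion Oracle

We now decide whether an arbitrary board is winnable, using an oracle for $\mathrm{Pat}(\mathbb A)$. Fix a board $(D,\Lambda)$.

A node is *usable* if $\Lambda(v)$ contains a bit, and *free* if it contains both bits. A valuation is *plain* if it gives a bit to every usable node and is undefined elsewhere. Let $\nu^b$ be the plain valuation that gives $b$ to all free nodes. To *mark* a free node is to change $\nu^0$ to $*$ at that node.

Call a node *terminal* if it carries $\mathit{End}$, or if $\mathit{List}$ or some $E_\gamma$ is asserted at it. Since (O3) requires $\mathit{List}$, the axiom $E_\gamma\sqsubseteq\mathit{List}$ matters only where $E_\gamma$ is asserted. This gives the following description.

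> **(L)** $\mathit{List}$ holds at $v$ under $\nu$ exactly when there is an $n$-path $v=v_0,\dots,v_j$, with $j\ge0$, such that $v_j$ is terminal and $\nu$ gives bits to $v_1,\dots,v_j$.

Call $v$ *listed* if $\mathit{List}$ holds at $v$ under some valuation. By (L), it then holds under every plain valuation.

The board is *clean* if no test fires under any valuation. A board that is not clean is winnable.

**Lemma 5.1.** *Cleanness is decidable in polynomial time.*

*Proof.* Suppose that a test fires under $\nu$. It relies on atoms of $D$, on $\mathit{List}$, and on the states of at most two specific nodes. This includes (T4), because $L_b$ can hold at a node in state $*$ only by assertion. Let $\nu'$ agree with $\nu$ at those nodes and with $\nu^0$ elsewhere. Every node that has a bit under $\nu$ has one under $\nu'$, so by (L) the test fires under $\nu'$. It therefore suffices to try the valuations that differ from $\nu^0$ at no more than two nodes. ∎

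**In Lemmas 5.2–5.6 the board is clean.** For usable nodes, write $u\sim u'$ if $u=u'$, or if neither is free and they have the same bit. This is an equivalence relation in which every free node forms a class of its own.

**Lemma 5.2.**

1. *If $(\alpha,\beta)$ is a pair from (T3), $v\xrightarrow{\alpha}u$, $v\xrightarrow{\beta}u'$, and $u,u'$ are usable, then $u\sim u'$.*
2. *No $L_b$ is asserted at a free node.*
3. *If $g\xrightarrow{n^+}c$ and $c$ is free, then no $E_\gamma$ is asserted at $g$.*
4. *If $g$ is listed and carries $\mathit{Root}$, $g\xrightarrow{(p|q)^*t}w$, and $w$ is free, then $g\xrightarrow{n^+}w$.*
5. *If $g\xrightarrow{n^+l}c$ with $c$ free and $g\xrightarrow{p}g'$ with $g'$ listed, then $g'\xrightarrow{n^+}c$. The same holds with $r,q$ in place of $l,p$.*
6. *There is no node $v$ and free listed node $w$ with $v\xrightarrow{l^+t}w$ and $v\xrightarrow{r^+t}w$.*

*Proof.* If $u\not\sim u'$, some valuation gives them different bits, and (T3) fires. This proves 1. If 2 or 3 fails, marking the free node fires (T4) or (T5), respectively.

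By (L), marking a node that is not reachable from a listed node by $n^+$ leaves $\mathit{List}$ true at the listed node. So if 4 or 5 fails, marking $w$ or $c$ fires (T6) or (T7).

For 6, a shortest path witnessing (L) at $w$ does not return to $w$. Thus $\mathit{List}$ still holds at $w$ after $w$ is marked, and (T8) fires. ∎

We next isolate the choices that matter. A node is a *$b$-cell* if $\mathit{Cell}_b$ holds there under some valuation. A derivation of $\mathit{Cell}_b$ needs state $b$ at some nodes and an arbitrary bit at others, so it also works under $\nu^b$. The $b$-cells are therefore computable in polynomial time. A node is *live* if it is both a $0$-cell and a $1$-cell. Live nodes are free.

A *choice* $\chi$ assigns a bit to every live node. We extend it to the other usable nodes in a way that does not depend on $\chi$. A non-free node gets its only bit. A free node that is not live gets $1$ if it is a $1$-cell, and $0$ otherwise. Then $\chi$ is constant on $\sim$-classes, and any node $w$ that is a $b$-cell for some $b$ is a $\chi(w)$-cell.

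Define a plain valuation $\nu_\chi$ as follows. A free node with a usable $h$-successor $u$ gets $\chi(u)$. This is well defined by the pair $(h,h)$ in Lemma 5.2(1). All other free nodes get $0$.

**Lemma 5.3.** *If $w$ has an incoming $t$-edge and is a $0$-cell or a $1$-cell, then $\mathit{Cell}_{\chi(w)}$ holds at $w$ under $\nu_\chi$.*

*Proof.* Put $b=\chi(w)$ and take a derivation tree of $\mathit{Cell}_b$ at $w$ under $\nu^b$. Each occurrence of $\mathit{Cell}_b$ in it, at a node $v$, uses an $h$-successor $\bar v$ of $v$, and $b$ is available at both $v$ and $\bar v$.

Apply Lemma 5.2(1). The pair $(t,th)$ gives $\bar w\sim w$. Going down the tree, the pairs $(h,lh)$ and $(h,rh)$ give $\bar v\sim w$ for every occurrence. Hence $\chi(\bar v)=b$, and so $\nu_\chi(v)=b$ whether or not $v$ is free. In particular $\nu_\chi(w)=b$. Each $\bar v$ is either $w$ or a non-free node with bit $b$, so $\nu_\chi(\bar v)=b$ as well.

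The remaining requirements of the derivation concern atoms of $D$, arbitrary bits and $\mathit{List}$. Every plain valuation meets them. ∎

**Lemma 5.4.** *Suppose that $E_\gamma$ holds at $g$ under a valuation $\nu$. For every choice $\chi$, some $E_{\gamma'}$ holds at $g$ under $\nu_\chi$. One can take $\gamma'=\gamma$ if $\chi(w)=\nu(w)$ for all live $w$ such that $g\xrightarrow{(p|q)^*t}w$ and $\nu(w)$ is a bit.*

*Proof.* Use induction on the derivation. Assertions, labels and $\mathit{List}$ carry over to $\nu_\chi$. This settles asserted $E_\gamma$ and the first axiom of (O3). The third axiom follows from the induction hypothesis, since $\delta$ is total.

The second axiom uses a $t$-successor $w$ at which $\mathit{Cell}_b$ holds under $\nu$. By Lemma 5.3, it yields $E_{\chi(w)}$ under $\nu_\chi$. If $w$ is not live, then $\chi(w)=b$. If $w$ is live, the additional hypothesis gives $\chi(w)=\nu(w)=b$. ∎

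Below a live node we now find the full shape of a trellis computation.

**Lemma 5.5.** *Given a live node $w$, one can compute in polynomial time a number $m$ and live nodes $c_I$, for the nonempty intervals $I\subseteq[1,m]$, with the following properties. We have $c_{[1,m]}=w$. Each $c_I$ has exactly one label, which is $\bullet$ exactly when $|I|>1$. If $|I|>1$, then $c_I\xrightarrow{l}c_{I'}$ and $c_I\xrightarrow{r}c_{I''}$.*

*Proof.* Let $v$ be live. By Lemma 5.2(2), both $L_0$ and $L_1$ must be derived at $v$ by (O2). So $v$ has a label, which is unique by (T1).

Suppose that this label is $\bullet$. Then $v$ has an $l$-successor that is a $0$-cell and an $l$-successor that is a $1$-cell. They are $\sim$-equivalent by the pair $(l,l)$, hence equal. This node is live, and by the same pair it is the only usable $l$-successor of $v$. Call it $vl$, and define $vr$ in the same way. Under $\nu^0$, the concept $L_0$ is derived at $vl$ and $vr$ strictly before it is derived at $v$. So no sequence of these steps repeats a node.

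Build rows $u_{k,0},\dots,u_{k,k}$, starting with $u_{0,0}=w$. If all nodes of row $k$ have label $\bullet$, put

$$u_{k+1,i}=u_{k,i}\,l\quad(0\le i\le k),\qquad u_{k+1,k+1}=u_{k,k}\,r .$$

We claim that $u_{k,i}\,r=u_{k+1,i+1}$ for all $i\le k$. For $i=k$ this is the definition. For $i<k$, the claim for the previous row shows that the two sides are reached from $u_{k-1,i}$ by $lr$ and by $rl$. Both are free, so they are equal by Lemma 5.2(1).

Neighbours in row $k+1$ are thus the two successors of one node. By (T2), either all nodes of that row have label $\bullet$ or none has. The construction therefore stops at a row $m-1$ with no label $\bullet$, where $m$ is at most the number of nodes. Put $c_{[i+1,\,m-k+i]}=u_{k,i}$. ∎

We read a pattern $\pi$ of length $m$ from the nodes $c_{[i,i]}$. If the label of $c_{[i,i]}$ is $\sigma\in\Sigma$, put $\pi_i=\sigma$. If it is $?$, then by (O2) the node has a usable, listed $t$-successor, and we fix one such node $w_i$. Put $\pi_i={?}$ if $w_i$ is live. Otherwise put $\pi_i=\chi(w_i)$, which does not depend on $\chi$.

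Let $\pi^\chi$ be the completion that fills each hole $i$ with $\chi(w_i)$. For holes $i<j$, we have $c_{[i,j]}\xrightarrow{l^+t}w_i$ and $c_{[i,j]}\xrightarrow{r^+t}w_j$. Lemma 5.2(6) gives $w_i\ne w_j$. Therefore

$$\text{every completion of }\pi\text{ equals }\pi^\chi\text{ for some choice }\chi. \tag{1}$$

The nodes at which (O3) is applied need not be free, and they need not form a trellis. The next lemma shows that they nevertheless compute the right values.

**Lemma 5.6.** *If $g\xrightarrow{n^+}c_I$ and $E_\gamma$ holds at $g$ under $\nu_\chi$, then $\gamma=\mathrm{val}(\pi^\chi_I)$.*

*Proof.* Use induction on $|I|$. By Lemma 5.2(3), $E_\gamma$ is derived at $g$ by an axiom of (O3). By (T1), the label that this axiom uses is the label of $c_I$.

If the label is $\sigma\in\Sigma$, then $I=[i,i]$ and $\gamma=\sigma=\pi_i$.

If the label is $?$, then $I=[i,i]$, $\gamma$ is a bit, and $\mathit{Cell}_\gamma$ holds under $\nu_\chi$ at a $t$-successor $u$ of $g$. By Lemma 5.3, $\mathit{Cell}_{\chi(u)}$ also holds there, so $\gamma=\chi(u)$. Since $g\xrightarrow{n^*t}w_i$, the pair $(t,n^*t)$ gives $u\sim w_i$. Hence $\gamma=\chi(w_i)=\pi^\chi_i$.

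If the label is $\bullet$, then $|I|>1$ and $\gamma=\delta(\gamma_1,\gamma_2)$, where $E_{\gamma_1}$ holds at a $p$-successor $g_1$ of $g$ and $E_{\gamma_2}$ holds at a $q$-successor $g_2$. Both are listed by (O1). Lemma 5.2(5) gives $g_1\xrightarrow{n^+}c_{I'}$ and $g_2\xrightarrow{n^+}c_{I''}$. By induction, $\gamma_1=\mathrm{val}(\pi^\chi_{I'})$ and $\gamma_2=\mathrm{val}(\pi^\chi_{I''})$, as required. ∎

**Proposition 5.1.** *Winnability of boards is decidable in polynomial time with an oracle for $\mathrm{Pat}(\mathbb A)$.*

*Proof.* Use Lemma 5.1 and answer yes if the board is not clean. Otherwise only (O4) can fire. For each node $g$ carrying $\mathit{Root}$, we must decide whether an accepting $E_\gamma$ holds at $g$ under some valuation. By Lemma 5.4, it suffices to consider the valuations $\nu_\chi$. Fix one choice $\chi_0$ and distinguish three cases.

*No $E_\gamma$ holds at $g$ under $\nu_{\chi_0}$.* By Lemma 5.4, none holds under any valuation.

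*No live node is reachable from $g$ by $(p|q)^*t$.* By Lemma 5.4, every $E_\gamma$ that holds at $g$ under some valuation holds under $\nu_{\chi_0}$. So we inspect that valuation.

*Neither case applies.* Then $g$ is listed, and there is a live $w$ with $g\xrightarrow{(p|q)^*t}w$. Compute the nodes $c_I$ and the pattern $\pi$ from $w$. Lemma 5.2(4) gives $g\xrightarrow{n^+}c_{[1,m]}$. For every $\chi$, Lemma 5.4 shows that some $E_\gamma$ holds at $g$ under $\nu_\chi$, and Lemma 5.6 shows that any such $\gamma$ equals $\mathrm{val}(\pi^\chi)$. By (1), an accepting value occurs for some $\chi$ exactly when $\pi\in\mathrm{Pat}(\mathbb A)$. This takes one oracle call. ∎

*Proof of Theorem 3.1, parts 2 and 3.* Take $\mathbb A$ from Lemma 3.2. Proposition 4.1 reduces $\mathrm{Pat}(\mathbb A)$ to $\mathrm{Sup}(\mathcal O_{\mathbb A})$ with $T=F=\emptyset$. Lemma 4.2 and Proposition 5.1 give the converse reduction. With Lemma 3.1, this proves part 2. All constructions are effective.

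For part 3, let $\mathit{Win}$ be the concept name $G$, and add $\exists e.G\sqsubseteq G$ for the seven edge roles $e$. This gives an $\mathcal{EL}_\bot$ ontology. Adding also $\exists e^-.G\sqsubseteq G$ gives an $\mathcal{ELI}_\bot$ ontology.

Call a node a *source* of $S$ if a test or (O4) fires there, or if $S$ contains $G$ there. The model construction of Lemma 4.1 shows that consistency is as before, and that the only entailed atoms outside a consistent $S$ are of the form $G(v)$. In the first ontology, $G(v)$ is entailed exactly when a directed path leads from $v$ to a source. In the second, it is entailed exactly when the connected component of $v$ contains a source. The proof of Proposition 4.1 therefore applies to both, with target $G(a_0)$.

For the upper bounds, begin as in Lemma 4.2: check that $\emptyset$ is compatible, remove $F$ from $H$, and settle all targets that are not of the form $G(c)$. For a target $G(c)$, define a set $N$ of nodes as follows.

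- In the $\mathcal{EL}_\bot$ case, where $F=\emptyset$, let $N$ be the set of nodes reachable from $c$ along edges of $T\cup H$.
- In the $\mathcal{ELI}_\bot$ case, let $Z$ be the set of nodes connected in $T$ to some $v$ with $G(v)\in F$, including these $v$. For any support $S$, the component of $c$ in $T\cup S$ avoids $Z$. So answer no if $c\in Z$. Otherwise delete from $H$ all edges touching $Z$, and let $N$ be the component of $c$ in $T\cup H$. It is disjoint from $Z$.

Form the board of Lemma 4.2 from the atoms of $T\cup H$ whose first argument lies in $N$. Any support yields a source using only these atoms. Hence the board then contains a $G$-atom or is winnable.

Conversely, suppose that $D_\nu$ contains a $G$-atom or wins. Then $T\cup D_\nu$ is consistent with the ontology and entails $G(c)$. The atoms it entails beyond those entailed by $T$ lie in $H$ or are $G$-atoms on $N$, so none lies in $F$. Thus $D_\nu\setminus T$ is a support. Proposition 5.1 and Lemma 3.1 complete the proof. ∎

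## 6 Consequences for Solvers

We state the first three corollaries for OWL 2 EL. They hold equally in the two settings of Theorem 3.1(3). Let $R_{\mathrm{sat}}$ relate each propositional formula to its satisfying assignments, so that $\mathrm{Comp}(R_{\mathrm{sat}})$ is NP-complete.

**Corollary 6.1** (No dichotomy). *If $\mathrm P\neq\mathrm{NP}$, there is an $\mathcal{ELO}_\bot$ ontology $\mathcal O$ such that $\mathrm{Unf}(\mathcal O)$ is neither in P nor coNP-hard, even under Turing reductions.*

*Proof.* We use Ladner's theorem [13] in the form given by its proof. For every decidable language $L\notin\mathrm P$, there is a set $N$ of lengths, decidable in polynomial time in unary, such that $L_N=\{w\in L:|w|\in N\}$ is not in P and $L$ is not polynomial-time Turing reducible to $L_N$.

Take $L=\mathrm{Comp}(R_{\mathrm{sat}})$, encoded so that the length of $(x,z)$ depends only on $|x|$ and $|z|$. Then $L_N=\mathrm{Comp}(R)$, where $R$ consists of the pairs in $R_{\mathrm{sat}}$ whose encoded length lies in $N$. Apply Theorem 3.1. ∎

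**Corollary 6.2** (No effective criterion). *If $\mathrm P\neq\mathrm{NP}$, the set of $\mathcal{ELO}_\bot$ ontologies with $\mathrm{Unf}(\mathcal O)\in\mathrm P$ is not recursively enumerable. Neither is the set of those for which $\mathrm{Unf}(\mathcal O)$ is coNP-hard.*

*Proof.* For a Turing machine $M$, let $R_M$ contain the pairs $(x,y)\in R_{\mathrm{sat}}$ such that $M$ halts on the empty input within $|x|$ steps. If $M$ never halts, $R_M$ is empty. If it halts, $R_M$ differs from $R_{\mathrm{sat}}$ on finitely many pairs. So the ontology computed from $R_M$ is tractable exactly when $M$ does not halt. Similarly, the ontology computed from $R_{\mathrm{sat}}\setminus R_M$ is coNP-hard exactly when $M$ does not halt. ∎

Unless P = NP, then, every effective collection of sufficient conditions for computing greatest unfounded sets in polynomial time misses some tractable OWL 2 EL ontology. The complexities that occur also include those of familiar problems.

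**Corollary 6.3.** *Let $f$ be a function on binary strings with polynomially bounded output length and a polynomial-time decidable graph. There is an $\mathcal{ELO}_\bot$ ontology for which computing greatest unfounded sets is polynomial-time Turing equivalent to computing $f$. In particular, there is one for which it is equivalent to factoring integers.*

*Proof.* Let $R$ be the graph of $f$. Knowing $f(x)$ decides every instance $(x,z)$ of $\mathrm{Comp}(R)$. Conversely, completion queries find the length of $f(x)$ and then its bits. The sorted prime factorization is such a function, since primality is in P [1]. ∎

The theorem also applies outside MKNF. An ABox *bravely entails* an atom if some subset of it that is consistent with the ontology entails the atom [3].

**Corollary 6.4.** *For every polynomial-time $R$ there is an $\mathcal{EL}_\bot$ ontology for which brave entailment of atoms is equivalent to $\mathrm{Comp}(R)$ in data complexity. If $\mathrm P\ne\mathrm{NP}$, brave entailment over fixed $\mathcal{EL}_\bot$ ontologies has no P/NP dichotomy, and its tractability is undecidable.*

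*Proof.* Brave entailment is $\mathrm{Sup}(\mathcal O)$ with $T=F=\emptyset$. Both reductions in the proof of Theorem 3.1(3) cover this case. Now argue as in Corollaries 6.1 and 6.2. ∎

Finally, the differences between our ontologies disappear once rules may be disjunctive. In the definition of Killen and You [11], the set $\mathit{head}(Q)$ is then replaced by a *head-cut*, which selects at most one head atom from each rule.

**Proposition 6.1.** *With disjunctive rules, recognizing unfounded atoms over $\mathcal O_{\mathbb A}$ is coNP-hard for every $\mathbb A$.*

*Proof.* Take an instance of three-dimensional matching with first coordinates $1,\dots,k$, in which every element occurs in a triple. Use nodes $v_0,\dots,v_k$. For each triple $\theta=(i,y,z)$, use a node $m_\theta$ and the two edges $n(v_{i-1},m_\theta)$ and $n(m_\theta,v_i)$.

For each $y$, include a disjunctive fact listing the first edges of the triples containing $y$. For each $z$, include one listing the second edges of the triples containing $z$. Add the facts $\mathit{End}(v_0)$, $A_0(v_k)$, $B_1(v_k)$ and the rule $G(o)\leftarrow G(o)$.

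Only (T5) can fire, and only through an $n$-path from $v_0$ to $v_k$. Some head-cut contains such a path exactly when there is a perfect matching. So $G(o)$ is unfounded w.r.t. $(\emptyset,\emptyset)$ exactly when there is none. ∎

## 7 Related Work

Ji, Liu and You [10] proposed a polynomial operator for the greatest unfounded set of a normal knowledge base. Killen and You [11] showed that it is only an approximation and proved coNP-hardness. Their reduction writes the input formula into the ontology, so it does not address the complexity of an individual ontology. The pairs of rules in Lemma 3.1 follow their reduction. Kinahan et al. [12] later developed completion and loop formulas for conflict-driven solving.

The support problem is a form of abduction, whose hardness for propositional Horn theories goes back to Selman and Levesque [19]. Brave entailment [3] and abduction under repair semantics [7] have been analysed for whole logics. We know of no earlier failure of dichotomy for these problems over fixed lightweight ontologies.

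The closest results concern ontology-mediated queries. Lutz and Wolter [17] initiated the study of data complexity for individual ontologies. They proved a dichotomy for $\mathcal{ALCI}$ and showed that, unless P = NP, $\mathcal{ALCF}$ has no dichotomy and undecidable tractability. Lutz, Seylan and Wolter [16] showed that dichotomy also fails for queries over lightweight ontologies when roles may be closed. These constructions use functional or closed roles to control the data, and the hardness lies in entailment itself. Our ontologies have neither feature, and their entailment problem is polynomial.

We borrow two general ideas. Forcing inputs to look like computation grids and then invoking Ladner's theorem is due to Feder and Vardi [5]. Letting malformed encodings derive the goal is familiar from undecidability proofs for Datalog [6]. Here the input decides which nodes can be tested at all. The layers and lists of Section 4 are designed to overcome this, and Lemma 5.6 is the step that passes from the testable nodes to the rest.

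## 8 Conclusion

For normal rules over a fixed polynomial ontology, the complexities of computing greatest unfounded sets are exactly those of witness completion, up to polynomial-time Turing equivalence. OWL 2 EL already attains all of them. Unless P = NP, the hardness that Killen and You traced to inconsistency therefore admits neither a dichotomy nor a decidable criterion.

Two cases remain open. One is plain $\mathcal{EL}_\bot$ with arbitrary sets of false atoms. The other is that of ontologies in normal form, where intermediate concepts have names that a partition can declare false. In both cases the input can forbid individual steps of a derivation, and our upper bound does not apply.

## References

1. M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. *Annals of Mathematics* 160(2), 2004.
2. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope. *IJCAI*, 2005.
3. M. Bienvenu, R. Rosati. Tractable approximations of consistent query answering for robust ontology-based data access. *IJCAI*, 2013.
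4. K. Culik II, J. Gruska, A. Salomaa. Systolic trellis automata, Part I. *International Journal of Computer Mathematics* 15, 1984.
5. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing* 28(1), 1998.
6. H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi. Undecidable optimization problems for database logic programs. *Journal of the ACM* 40(3), 1993.
7. A. Haak, P. Koopmann, Y. Mahmood, A.-Y. Turhan. ABox abduction for inconsistent knowledge bases under repair semantics. arXiv:2605.01341, 2026.
8. U. Hustadt, B. Motik, U. Sattler. Data complexity of reasoning in very expressive description logics. *IJCAI*, 2005.
9. O. H. Ibarra, S. M. Kim. Characterizations and computational complexity of systolic trellis automata. *Theoretical Computer Science* 29, 1984.
10. J. Ji, F. Liu, J.-H. You. Well-founded operators for normal hybrid MKNF knowledge bases. *Theory and Practice of Logic Programming* 17(5–6), 2017.
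11. S. Killen, J.-H. You. Unfounded sets for disjunctive hybrid MKNF knowledge bases. arXiv:2102.13162, 2021.
12. R. Kinahan, S. Killen, K. Wan, J.-H. You. On the foundations of conflict-driven solving for hybrid MKNF knowledge bases. arXiv:2408.09626, 2024.
13. R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1), 1975.
14. V. Lifschitz. Nonmonotonic databases and epistemic queries. *IJCAI*, 1991.
15. C. Lutz, L. Sabellek. Ontology-mediated querying with the description logic EL: trichotomy and linear Datalog rewritability. *IJCAI*, 2017.
16. C. Lutz, I. Seylan, F. Wolter. The data complexity of ontology-mediated queries with closed predicates. *Logical Methods in Computer Science* 15(3), 2019.
17. C. Lutz, F. Wolter. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4), 2017.
18. B. Motik, R. Rosati. Reconciling description logics and rules. *Journal of the ACM* 57(5), 2010.
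19. B. Selman, H. J. Levesque. Abductive and default reasoning: a computational core. *AAAI*, 1990.
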